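\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Active Inference for Many Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference spends a labeling budget where a predictive model is uncertain, and its optimal sampling rule is tailored to one scalar question. We determine how many more labels it takes to serve many questions. If the questions arrive one at a time, a simple top-up rule uses at most twice the labels of the best rule designed with hindsight. If all labels are collected in advance, a covariance target that each contrast can meet separately with $n_b$ labels can be met for all contrasts with fewer than $(\uppi/2)n_b$. We give the exact cost for every dimension and sampling fraction. Matching the tailored optimum for every contrast of a $d$-dimensional parameter takes at most $d\,n_b$ labels. No adaptive labeling scheme and no estimator can lower the factors $2$, $\uppi/2$ and $d$. Finally, if the cheapest rule matching all tailored optima uses $\kappa n_b$ labels, a rule using $\sqrt{\kappa d}\,n_b$ can be found in polynomial time. Under a planted sparse vector conjecture, this cannot be improved by any power of $d$.
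\end{abstract}

\section{Introduction}

An expensive labeled dataset is rarely used once. A regression has several coefficients, readers want differences between them, and later analysts bring questions that the original designer did not foresee. With uniform sampling this causes no difficulty, because the sample does not depend on the question.

In the \emph{active inference} method of Zrnic and Cand\`es \cite{ZC}, it does. They label each point with a probability that reflects how much the model's error at that point affects the quantity of interest. To derive the best probabilities, which they call the oracle rule, they fix one coordinate of the parameter. Another coordinate has another oracle rule, and labels collected for the first can be nearly useless for the second. How far can the oracle's optimality be extended beyond a single question?

We give matching upper and lower bounds in three settings.
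\begin{itemize}
\item \emph{Questions that arrive over time cost a factor of $2$.} An explicit rule answers each question to its requested accuracy and never holds more than twice the labels needed with hindsight (Theorem~\ref{thm:online}). Running the oracle rule for each question can be worse by an unbounded factor, even with perfect reuse of labels.
\item \emph{A covariance target costs a factor of $\uppi/2$.}\footnote{Upright $\uppi$ is the number $3.14\ldots$; italic $\pi$ is a sampling rule.} If each contrast can meet the target under its own oracle rule, then one rule meets it for all contrasts with at most $58\%$ more labels, in any dimension (Theorem~\ref{thm:target}).
\item \emph{Matching every oracle costs a factor of $d$} (Theorem~\ref{thm:all}).
\end{itemize}
The upper bounds use the estimator of \cite{ZC} unchanged. The lower bounds hold for all adaptive labeling schemes and all estimators. On a particular problem the third factor may be much smaller than $d$, and Section~\ref{sec:choose} studies how much of this saving can be found efficiently. The hardness result there, Theorem~\ref{thm:hard}, is conditional on a conjecture. All other results are unconditional.

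\section{Problem description}
\label{sec:problem}

We work in the setting of \cite{ZC}. The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and only the $X_i$ are observed at first. The parameter $\theta^*\in\R^d$ minimizes $\E[\ell_\theta(X,Y)]$, whose Hessian at $\theta^*$ is $H\succ0$. A model $f$ predicts $Y$ from $X$. A \emph{rule} is a measurable map $\pi$ from covariates to $[0,1]$. It labels point $i$ when $\xi_i\sim\mathrm{Bern}(\pi(X_i))$ equals one, and so uses $n\,\E\pi$ labels on average. The active estimator $\hat\theta^\pi$ minimizes
\[
\frac1n\sum_{i=1}^n\Big(\ell_\theta(X_i,f(X_i))+\big(\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,f(X_i))\big)\frac{\xi_i}{\pi(X_i)}\Big).
\]
Put $r=H^{-1}(\nabla\ell_{\theta^*}(X,Y)-\nabla\ell_{\theta^*}(X,f(X)))$ and $M(x)=\E[rr^\top\mid X=x]$, and assume $\E\|r\|^2<\infty$. The uncertainty relevant to a \emph{contrast} $v^\top\theta^*$, $v\in\R^d$, is $u_v(x)=(v^\top M(x)v)^{1/2}$. Under the smoothness and consistency conditions of \cite[Theorem 1]{ZC}, $\sqrt n\,v^\top(\hat\theta^\pi-\theta^*)$ is asymptotically normal with variance
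\[
v^\top\Sigma_0v+V(\pi,v),\qquad V(\pi,v)=\E\big[u_v^2\,(1/\pi-1)\big].
\]
Here $\Sigma_0$ is the covariance when every point is labeled, and we use the convention $0\cdot\infty=0$. At sampling fraction $p=n_b/n$, the \emph{oracle variance} is
\[
V_p(v)=\min\{V(\pi,v):\E\pi\le p\}.
\]
It is attained by the oracle rule $\pi_v=\min\{1,c\,u_v\}$, where $c\in(0,\infty]$ is as large as the budget allows.

Like the oracle, our rules take $M$ as given. In practice $M$ is estimated, and errors in it affect the width of the intervals but not their validity. Any rule can be replaced by $\max\{\pi,\varepsilon\}$ to keep it away from zero. This increases no variance and adds at most $\varepsilon n$ labels.

\paragraph{General procedures} The lower bounds are proved for least squares, in the model
\begin{equation}
\label{eq:model}
Y=f(X)+\sigma(X)\big(g(X)+\epsilon\big),\qquad f(x)=x^\top\theta_0,\qquad \|g\|_\infty\le n^{-1/4}.
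\end{equation}
Here $\sigma>0$, $\epsilon\sim\mathcal N(0,1)$ is independent of $X$, and only $g$ is unknown. With $\psi=\sigma(X)H^{-1}X$, we have $\theta^*=\theta_0+\E[\psi g]$. At $g=0$, $M=\psi\psi^\top$ and $\Sigma_0=\E M$.

A \emph{procedure} sees all the $X_i$ and requests labels in any order, using earlier labels and private randomness. When asked about $v$, it returns an arbitrary estimate $\hat\theta_v$. Its risk is
\[
\mathcal R_n(v)=n\,\sup_g\E_g\big[(\hat\theta_v-v^\top\theta^*)^2\big].
\]
Two instances of \eqref{eq:model}, both with $\sigma\equiv1$ and $H=I$, will turn out to be extremal.

\begin{example}[Groups]
\label{ex:groups}
$X$ is uniform on $\sqrt d\,e_1,\dots,\sqrt d\,e_d$, and $\mu_j=\sqrt d\,\theta_j^*$ is the mean of group $j$. If a rule collects $N_j$ labels from group $j$ on average, the estimate of $\sum_ja_j\mu_j$ has asymptotic variance $\sum_ja_j^2/N_j$.
\end{example}

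\begin{example}[Sphere]
\label{ex:sphere}
$X$ is uniform on the sphere of radius $\sqrt d$.
\end{example}

\section{Related work}

Active inference \cite{ZC} builds on prediction-powered inference \cite{PPI}, which corresponds to a constant rule. Later work protects the rule against poor uncertainty estimates \cite{LZC}, optimizes the allocation further \cite{OPAL}, and selects labels from the whole remaining pool \cite{PAI}. To our knowledge, none of it bounds the cost of serving many targets. Armstrong \cite{Armstrong} shows that adaptive designs cannot beat the optimized efficiency bound for a scalar target. Theorem~\ref{thm:adaptive} is a version of that principle in which one rule accounts for all contrasts.

Optimal subsampling usually minimizes a summary of the covariance, such as its trace or determinant \cite{WZM,Imberg}. In survey design, a finite list of variance constraints known in advance leads to a convex program \cite{Bethel}. Another approach takes the pointwise maximum of the tailored rules \cite{Cohen}, with samples coordinated by shared random numbers \cite{BEJ}.

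Our batch results extend classical theorems on change of density. When the constraint $\pi\le1$ is inactive, the upper bound in Theorem~\ref{thm:target} is the little Grothendieck theorem \cite{Pisier}, with the dimension-dependent constant that appears in \cite{BOV}. In the same regime, the upper bound in Theorem~\ref{thm:all} follows from Lewis's change of density \cite{Lewis}. We claim no novelty for those two inequalities. What we add is their exact form at every sampling fraction and their optimality among all procedures. Randomized rounding with a nonlinear guarantee, as in our proof of Theorem~\ref{thm:target}, was used for sparse PCA in \cite{ABE}.

The sequential rule has the square-root form found in \cite{Bethel}, in AdaGrad \cite{DHS}, and in online importance sampling \cite{BKL}. Its analysis is a primal--dual argument in the style of online covering \cite{BN}, where competitive ratios are typically logarithmic. The lower bound combines random elimination, as in \cite{KVV}, with the near-extremal sequences for Knopp's inequality on harmonic means \cite{Knopp}. We believe that the exact ratio $2$ is new.

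Section~\ref{sec:choose} uses sensitivities \cite{LS}, the linear programs of sparse vector recovery \cite{DH}, and Maurey's empirical method. Its trade-off between time and accuracy parallels the one for sparse PCA \cite{DKWB}.

\section{Warm-up: group means}
\label{sec:warmup}

Example~\ref{ex:groups} already shows the main effects. Throughout this section the pool is large enough that no group is exhausted.

\paragraph{Unrelated questions} The oracle for $\mu_j$ puts all $n_b$ labels in group $j$. Matching all $d$ of these oracles therefore takes $d\,n_b$ labels.

\paragraph{Questions with a shared part} Let $m=d-1$, and suppose that question $t\le m$ asks for $\mu_d+\mu_t/\sqrt m$ with variance $1/n_0$. The tailored allocation is
\[
N_d=(1+m^{-1/2})\,n_0,\qquad N_t=m^{-1/2}N_d.
\]
Using it for each question, and reusing the labels in group $d$, takes more than $\sqrt m\,n_0$ labels. Buying the fewest new labels at each step leads to the same allocation. Yet $N_d=2n_0$ and $N_t=2n_0/m$ answer every question with $4n_0$ labels in total. A good rule must therefore oversample the regions that keep recurring.

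\paragraph{Narrowing questions} Let $[d]=A_d\supset\dots\supset A_1$ with $|A_k|=k$. For $k=d,\dots,1$, we are asked for the average of $\mu_j$ over $A_k$, with the oracle variance $1/n_b$. With hindsight, give $n_b/(2k-1)$ labels to the group that appears last in $A_k$. This meets every requirement, because $\sum_{l\le k}(2l-1)=k^2$.

Without hindsight, $A_k$ must hold $n_b$ labels when its question is answered. A group dropped at random then takes $n_b/k$ of them away. The ratio of the two costs is
\begin{equation}
\label{eq:ratio}
\frac{\sum_{k\le d}1/k}{\sum_{k\le d}1/(2k-1)}\longrightarrow2\qquad(d\to\infty).
\end{equation}
The next two sections show that no problem is worse than the first and third of these examples.

\section{Batch labeling: one rule for every contrast}

\paragraph{A covariance target} Let $\Theta$ be uniform on the unit sphere of $\R^d$, and let $T=\sqrt d\,|\Theta_1|$. For $p\in(0,1)$, define
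\[
F_d(p)=\frac1{\E\max\{T^2,\,T/c\}},\qquad\text{where }c\text{ solves }\E\min\{1,cT\}=p.
\]
Set $F_d(0)=0$ and $F_d(1)=1$. The function $F_d$ is concave and satisfies
\begin{equation}
\label{eq:cd}
F_d(p)\le c_d\,p,\qquad c_d=(\E T)^{-2}<\uppi/2,
\end{equation}
with equality in the first bound for small $p$. Moreover, $c_d\to\uppi/2$. For instance, $F_3(p)=4p/3$ for $p\le1/2$, and $F_3(p)=1/(1+4(1-p)^3)$ otherwise.

\begin{theorem}[Exact cost of a covariance target]
\label{thm:target}
Suppose that a matrix $\Gamma$ satisfies $V_p(v)\le v^\top\Gamma v$ for all $v$. Then there is one rule $\pi$ with
\[
\E\pi\le F_d(p)\qquad\text{and}\qquad V(\pi,v)\le v^\top\Gamma v\quad\text{for all }v.
\]
For every $d$ and $p$, there is such a $\Gamma$ in Example~\ref{ex:sphere} for which no smaller budget suffices.
\end{theorem}

A natural target is the covariance under uniform sampling. Suppose that the oracle saves $60\%$ of the labels over prediction-powered inference for each contrast. Then one rule saves at least $37\%$ for all contrasts at once. A saving below $1-2/\uppi\approx36\%$, on the other hand, can vanish completely. In Example~\ref{ex:sphere} with large $d$ and small $p$, every oracle saves almost $36\%$, and no rule improves on uniform sampling in all coordinates.

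\paragraph{Matching every oracle} The function $V_p$ is usually not quadratic, and matching it can cost more.

\begin{theorem}[Exact cost of matching all oracles]
\label{thm:all}
There is one rule $\pi$ with
\[
\E\pi\le\min\{dp,1\}\qquad\text{and}\qquad V(\pi,v)\le V_p(v)\quad\text{for all }v.
\]
For every $d$ and $p$, no smaller budget suffices in Example~\ref{ex:groups}.
\end{theorem}

The covariance of this rule is below that of every rule with budget $n_b$, in the positive semidefinite order.

\paragraph{Adaptive procedures} One might hope to lower these costs through fine-tuning, dependent sampling, or a different estimator for each contrast. The next result rules this out.

\begin{theorem}[Every procedure is matched by one rule]
\label{thm:adaptive}
In model~\eqref{eq:model}, take any sequence of procedures that use at most $p'n$ labels in expectation for every $g$. There are a subsequence and a rule $\pi$ with $\E\pi\le p'$ such that, along the subsequence,
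\[
\liminf\mathcal R_n(v)\ge v^\top\Sigma_0v+V(\pi,v)\qquad\text{for all }v.
\]
\end{theorem}

In particular, the budgets in Theorems~\ref{thm:target} and~\ref{thm:all} are necessary for all procedures.

\section{Sequential labeling: questions that arrive over time}

We now allow more labels to be bought when a question arrives. Thus it is the questions that are sequential here, while in \cite{ZC} it is the data points. Question $t$ consists of a nonnegative, square-integrable uncertainty function $u_t$ and a tolerance $\tau_t>0$. It requires
\[
V_t(\pi):=\E\big[u_t^2\,(1/\pi-1)\big]\le\tau_t.
\]
Different questions may come from different losses and different predictive models. With hindsight, the first $t$ questions need the sampling fraction
\[
\OPT_t=\inf\{\E\pi:V_s(\pi)\le\tau_s\text{ for all }s\le t\}.
\]

\begin{algorithm}[h]
\caption{Top-up active inference}
\label{alg:topup}
\begin{algorithmic}[1]
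\State Draw $U_1,\dots,U_n$ i.i.d.\ uniform on $[0,1]$, and set $W_0\equiv0$
\For{$t=1,2,\dots$}
\State Find the smallest $\lambda_t\ge0$ with $V_t\big(\min\{1,(W_{t-1}+\lambda_tu_t^2)^{1/2}\}\big)\le\tau_t$
\State Set $W_t=W_{t-1}+\lambda_tu_t^2$ and $\pi_t=\min\{1,W_t^{1/2}\}$
\State Set $\xi_i=\mathbf 1\{U_i\le\pi_t(X_i)\}$ and collect the missing labels with $\xi_i=1$
\State Answer question $t$ with the active estimator $\hat\theta^{\pi_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg:topup} is a one-dimensional search. The rules increase with $t$, so no label is discarded. If the questions are chosen independently of the data, each answer has exactly the law of the batch estimator with rule $\pi_t$, and the intervals of \cite{ZC} apply to it.

\begin{theorem}[Exact cost of not knowing the questions]
\label{thm:online}
\leavevmode
\begin{enumerate}
\item[(a)] For every sequence of questions and every $t$, Algorithm~\ref{alg:topup} meets the first $t$ requirements, and
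\[
\E\pi_t\le2\,\OPT_t.
\]
\item[(b)] For every $\varepsilon>0$ there are an instance of Example~\ref{ex:groups}, a fraction $p$, and finitely many sequences of $d$ contrasts, with tolerances $V_p(v)$, for which the following holds. Suppose that a procedure answers each contrast $v$ before seeing the next, with $\mathcal R_n(v)\le v^\top\Sigma_0v+V_p(v)+o(1)$. Then, for all large $n$, it uses at least $(2-\varepsilon)\,n\,\OPT_d$ labels in expectation for some sequence and some $g$.
\end{enumerate}
\end{theorem}

The bound in (a) does not depend on the dimension, the number of questions, or the sampling fraction.

\section{Choosing the sampling rule}
\label{sec:choose}

\subsection{The best universal rule}

We return to the batch problem of matching every oracle, now on a given instance. Let $X$ take $N$ values $x_i$ with probabilities $P_i$, and let $M=\psi\psi^\top$, as in any generalized linear model. Assume $p\le\min_iP_i/d$, so that the constraint $\pi\le1$ plays no role. Let $B$ be the $N\times d$ matrix with rows $b_i=P_i\psi(x_i)$. We assume that it has rank $d$ and write $\cE$ for its column space.

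Suppose that a rule spends a share $q_i$ of its budget $p'$ at $x_i$, and put $\|z\|_q^2=\sum_iz_i^2/q_i$. Then
\[
V(\pi,v)=\|Bv\|_q^2/p'-\E u_v^2,\qquad V_p(v)=\|Bv\|_1^2/p-\E u_v^2.
\]
So the rule matches every oracle exactly when $p'/p$ is at least
\[
\cost(q)=\max_{z\in\cE\setminus\{0\}}\frac{\|z\|_q^2}{\|z\|_1^2}.
\]
Let $\kappa=\min_q\cost(q)$. Theorem~\ref{thm:all} gives $\kappa\le d$.

To interpret $\kappa$, let $\Delta$ be the smallest number such that some quadratic form lies between $\|Bv\|_1^2$ and $\Delta\|Bv\|_1^2$. The form $\|Bv\|_q^2$ shows that $\Delta\le\kappa$, and Theorem~\ref{thm:target} gives $\kappa\le c_d\Delta$. This classical comparison says that universality is cheap precisely when the oracle variances are nearly quadratic in $v$.

\subsection{Computable rules}

The rule that minimizes $\det\sum_ib_ib_i^\top/q_i$ is given by the Lewis weights, and it can be far from optimal. Start from a problem of dimension $d-1$ with bounded $\kappa$, and add one separate group. The new problem still has bounded $\kappa$. The Lewis weights give the new group a share $1/d$, so their cost is $d$. The following rules do better.

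\begin{theorem}[Algorithms]
\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(a)] Solving $N$ linear programs yields $q$ with $\cost(q)\le\sqrt{\kappa d}$.
\item[(b)] For every integer $1\le k\le d$, solving $N^{O(k)}$ linear programs and two convex programs of size $N^{O(k)}$ yields $q$ with $\cost(q)\le3\kappa+5\sqrt{\kappa d/k}$.
\end{enumerate}
\end{theorem}

The obstacle to a better polynomial-time rule is a hidden contrast that depends on only a few points. Let $N=400m$ and $\rho=m^{-a}$. Under the \emph{null} law, $B\in\R^{N\times m}$ has i.i.d.\ standard normal entries. Under the \emph{planted} law, $B=[\zeta,\tilde B]\,O$, where $\tilde B$ is an $N\times(m-1)$ standard normal matrix, $O$ is a Haar orthogonal matrix, and
\[
\zeta_i=\sqrt{(1-\rho)/\rho}\;\beta_i+\sqrt\rho\;\omega_i.
\]
Here $\omega_i\sim\mathcal N(0,1)$, while $\beta_i=\pm1$ with probability $\rho/2$ each and $\beta_i=0$ otherwise. All these variables are independent.

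\begin{conjecture}[Planted sparse vector]
\label{conj}
For $0<a<1/2$, no randomized polynomial-time test distinguishes the two laws with both error probabilities tending to zero.
\end{conjecture}

Mao and Wein \cite{MW} show that low-degree polynomial tests fail in this range, even without the noise $\omega$. We include the noise because the noiseless discrete problem can be attacked by lattice reduction \cite{ZSWB}. Running times here count real arithmetic operations.

\begin{theorem}[Conditional lower bound]
\label{thm:hard}
Assume Conjecture~\ref{conj}, and fix $\varepsilon\in(0,1)$ and $\gamma\in[0,1)$. No polynomial-time algorithm returns, with probability at least $1/2$, shares $q$ with
\[
\cost(q)\le d^{-\varepsilon}\sqrt{\kappa d}
\]
on all least squares instances with $d$ large and $d^\gamma\le\kappa\le512\,d^\gamma$.
\end{theorem}

So a constant multiple of the oracle's budget may be enough, while efficient advance planning needs nearly $\sqrt d$ times that budget. Waiting for the questions avoids the difficulty. Algorithm~\ref{alg:topup} matches the oracle on any stream of contrasts with at most $2\kappa n_b$ labels.

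\appendix
\section{Proofs}

\subsection{Preliminaries}

For $s\ge0$, define
\begin{equation}
\label{eq:h}
h(s)=\min_{0\le\phi\le1}\big\{\phi+s^2(1/\phi-1)\big\}=
\begin{cases}2s-s^2,&s\le1,\\1,&s\ge1.\end{cases}
\end{equation}
The minimum is attained at $\phi=\min\{1,s\}$, and $h(s)/s^2$ is nonincreasing. Applying \eqref{eq:h} pointwise with $s=c\,u_v$ shows that $\pi_v$ is optimal when $c<\infty$. When $c=\infty$, it has $V(\pi_v,v)=0$. The explicit form of $\pi_v(x)$ also shows that it is jointly measurable in $(v,x)$.

\begin{lemma}
\label{lem:dual}
Let $\tau:\R^d\to[0,\infty)$ satisfy $\tau(cv)=c^2\tau(v)$. Suppose that for every finite list $v_1,\dots,v_m$, some rule with $\E\pi\le p'$ has $\sum_iV(\pi,v_i)\le\sum_i\tau(v_i)$. Then some rule with $\E\pi\le p'$ has $V(\pi,v)\le\tau(v)$ for all $v$.
\end{lemma}

\begin{proof}
The rules with $\E\pi\le p'$ form a convex, weakly compact subset of $L^2$. For $\varepsilon\in(0,1)$, let $V^\varepsilon(\pi,v)=V(\varepsilon+(1-\varepsilon)\pi,v)\le V(\pi,v)$. This function of $\pi$ is finite and convex. It is norm-continuous by dominated convergence, and hence weakly lower semicontinuous. By the minimax theorem, with $\lambda$ ranging over the simplex,
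\[
\min_\pi\max_i\big[V^\varepsilon(\pi,v_i)-\tau(v_i)\big]
=\max_\lambda\min_\pi\sum_i\lambda_i\big[V^\varepsilon(\pi,v_i)-\tau(v_i)\big]\le0.
\]
The inequality is the hypothesis for the list $\sqrt{\lambda_i}\,v_i$. The weakly closed sets $\{\pi:V^\varepsilon(\pi,v)\le\tau(v)\}$ shrink as $\varepsilon$ decreases, so they have the finite intersection property. Take a common point and let $\varepsilon\downarrow0$, using monotone convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:target}}

\paragraph{Properties of $F_d$} Since $\E T^2=1$, \eqref{eq:h} gives
\begin{equation}
\label{eq:F}
1/F_d(p)=\min\big\{\E[T^2/\phi]:0\le\phi\le1,\ \E\phi\le p\big\},
\end{equation}
where $\phi$ is any random variable jointly distributed with $T$. By Cauchy--Schwarz, whenever $\E[T^2/\phi]$ is finite,
\[
1/\E[T^2/\phi]=\min\{\E[\phi S^2]:S\ge0,\ \E[TS]=1\}.
\]
The right side is concave in $\phi$, so $F_d$ is concave. Cauchy--Schwarz also gives $\E[T^2/\phi]\ge(\E T)^2/p$. Equality holds for $\phi=pT/\E T$, which is feasible when $p\le\E T/\sqrt d$. Finally, a standard normal vector $G\in\R^d$ satisfies $\sqrt{2/\uppi}=\E|G_1|=\E T\cdot\E\|G\|/\sqrt d$. The ratio $\E\|G\|/\sqrt d$ is less than one and tends to one. This proves \eqref{eq:cd} and the limit of $c_d$.

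\paragraph{Upper bound} Fix $v_1,\dots,v_m$ and put $Q=\sum_iv_iv_i^\top$. The random contrast $w=\sqrt d\,Q^{1/2}\Theta$ has $\E ww^\top=Q$. Define
\[
\bar\pi(x)=\E_\Theta[\pi_w(x)],\qquad\pi(x)=F_d(\bar\pi(x)).
\]
Since $\E\bar\pi\le p$, Jensen's inequality gives $\E\pi\le F_d(p)$.

Fix $x$ and write $M(x)=\sum_k\psi_k\psi_k^\top$. By rotation invariance, $(w^\top\psi_k)^2$ has the law of $(\psi_k^\top Q\psi_k)T^2$. Apply \eqref{eq:F} with $\phi=\pi_w(x)$ and sum over $k$:
\[
\E_\Theta\big[u_w(x)^2/\pi_w(x)\big]\ge\tr(QM(x))/\pi(x).
\]
Subtract $\E_\Theta[u_w(x)^2]=\tr(QM(x))$ and integrate over $x$. This gives
\[
\sum_iV(\pi,v_i)\le\E_\Theta V_p(w)\le\E_\Theta[w^\top\Gamma w]=\sum_iv_i^\top\Gamma v_i.
\]
Lemma~\ref{lem:dual} now applies.

\paragraph{Lower bound} In Example~\ref{ex:sphere}, $u_v(X)$ has the law of $\|v\|T$. Hence $V_p(v)=v^\top\Gamma v$ for $\Gamma=(1/F_d(p)-1)I$. Since $\|X\|^2=d$, every rule satisfies
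\[
\frac1d\sum_jV(\pi,e_j)=\E[1/\pi]-1\ge1/\E\pi-1.
\]
Meeting the target therefore forces $\E\pi\ge F_d(p)$.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

Fix nonzero $v_1,\dots,v_m$. Put $Q=\sum_iv_iv_i^\top$ and $u^2=\sum_iu_{v_i}^2=\tr(QM)$. Let $a_i=(v_i^\top Q^+v_i)^{1/2}>0$. Then $\sum_ia_i^2=\operatorname{rank}Q\le d$. Also $v_iv_i^\top\preceq a_i^2Q$, so $u_{v_i}\le a_iu$.

If $\P(u>0)\le dp$, the rule $\mathbf 1\{u>0\}$ makes every $V(\pi,v_i)$ zero. Otherwise choose $c$ so that $\pi=\min\{1,cu\}$ has $\E\pi=dp$. By \eqref{eq:h},
\[
dp+c^2\sum_iV(\pi,v_i)=\E h(cu).
\]
Now apply \eqref{eq:h} to the oracle rule for $v_i$, with $s=c\,u_{v_i}/a_i\le cu$. Because $h(s)/s^2$ is nonincreasing,
\[
a_i^2p+c^2V_p(v_i)\ge a_i^2\,\E h(c\,u_{v_i}/a_i)\ge\E\Big[\frac{u_{v_i}^2}{u^2}\,h(cu)\,\mathbf 1\{u>0\}\Big].
\]
Summing over $i$ gives $dp+c^2\sum_iV_p(v_i)\ge\E h(cu)$. Hence $\sum_iV(\pi,v_i)\le\sum_iV_p(v_i)$, and Lemma~\ref{lem:dual} applies with $\tau=V_p$.

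In Example~\ref{ex:groups}, $V(\pi,e_j)=1/\pi_j-1$, where $\pi_j$ is the value of $\pi$ on group $j$. The oracle for $e_j$ has $\pi_j=\min\{dp,1\}$. A rule matching all oracles must be at least this large on every group.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Partition the covariate space into $J_n\le n^{1/4}$ cells $C_j$ of positive probability. Choose the partitions so that the cellwise average $\psi_n$ of $\psi$ converges to $\psi$ in $L^2$. Put a prior on $g$ by letting $g=c_j$ on $C_j$, where the $c_j$ are independent with density $\nu(c)\propto(1-\sqrt n\,c^2)^2$ on $|c|\le n^{-1/4}$. The Fisher information of $\nu$ is $\iota=10\sqrt n$. Let $\bar N_j$ be the expected number of labels requested in $C_j$ under this prior, and let $\gamma_j=\E[v^\top\psi\,\mathbf 1_{C_j}]$.

We use the van Trees argument \cite{GL}. The labeling decisions depend only on observed quantities, so they contribute no factor involving $c$ to the likelihood. The derivative in $c_j$ of the log joint density of $c$ and the observations is therefore
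\[
Z_j=(\log\nu)'(c_j)+\sum_{i\text{ labeled},\ X_i\in C_j}\epsilon_i.
\]
Given $c$, the sums are orthogonal martingales in the order of the requests. Hence $\E[Z_jZ_l]=(\bar N_j+\iota)\mathbf 1\{j=l\}$. We may assume that the risk is finite. Integration by parts then gives $\E[(\hat\theta_v-v^\top\theta^*)Z_j]=\gamma_j$. Cauchy--Schwarz against $\sum_j\gamma_jZ_j/(\bar N_j+\iota)$ yields
\begin{equation}
\label{eq:vantrees}
\mathcal R_n(v)\ge n\sum_j\frac{\gamma_j^2}{\bar N_j+\iota}.
\end{equation}

On $C_j$, set $\pi_n=\bar N_j/(n\P(C_j))$ and $\delta_n=\iota/(n\P(C_j))$. Then $0\le\pi_n\le1$, $\E\pi_n\le p'$, and $\E\delta_n=J_n\iota/n\to0$. Neither function depends on $v$. For every bounded function $\phi$, \eqref{eq:vantrees} gives
\[
\mathcal R_n(v)\ge\E\frac{(v^\top\psi_n)^2}{\pi_n+\delta_n}\ge\E\big[2\phi\,v^\top\psi_n-\phi^2(\pi_n+\delta_n)\big].
\]
Along a subsequence, $\pi_n$ converges weakly in $L^2$ to a rule $\pi$ with $\E\pi\le p'$. The right side then tends to $\E[2\phi\,v^\top\psi-\phi^2\pi]$. Its supremum over bounded $\phi$ is $\E[(v^\top\psi)^2/\pi]=v^\top\Sigma_0v+V(\pi,v)$.\qed

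\subsection{Proof of Theorem~\ref{thm:online}}

\paragraph{Part (a)} Let
\[
D_t(\lambda)=\E\big[u_t^2\big((W_{t-1}+\lambda u_t^2)^{-1/2}-1\big)_+\big]
\]
be the variance tested in line 3. It is nonincreasing, right-continuous by monotone convergence, and at most $\E u_t/\sqrt\lambda$. So $\lambda_t$ exists, and $D_t(\lambda)>\tau_t$ for $\lambda<\lambda_t$. Earlier requirements remain satisfied because the rules increase.

The derivative of $W\mapsto h(\sqrt W)$ is $(W^{-1/2}-1)_+$. By Tonelli's theorem,
\[
\E h(\sqrt{W_s})-\E h(\sqrt{W_{s-1}})=\int_0^{\lambda_s}D_s(\lambda)\,d\lambda\ge\lambda_s\tau_s.
\]
Thus $\sum_{s\le t}\lambda_s\tau_s\le\E h(\sqrt{W_t})$. Let $\pi^*$ be any rule that meets the first $t$ requirements. By \eqref{eq:h},
\[
\E\pi^*+\frac14\sum_{s\le t}\lambda_s\tau_s\ge\E\Big[\pi^*+\frac{W_t}4\Big(\frac1{\pi^*}-1\Big)\Big]\ge\E h(\sqrt{W_t}/2).
\]
Combining the two bounds,
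\[
\E\pi^*\ge\E\big[h(\sqrt{W_t}/2)-h(\sqrt{W_t})/4\big].
\]
For $s\le1$ we have $h(s/2)-h(s)/4=s/2$. For $s\ge1$ it is at least $3/4-1/4=1/2$. Hence $\E\pi^*\ge\E\pi_t/2$.

\paragraph{Part (b)} Choose $d$ so that the ratio in \eqref{eq:ratio} exceeds $2-\varepsilon$, and take $p<1/d$. Use the $d!$ narrowing sequences of Section~\ref{sec:warmup}. The allocation given there shows that $n\,\OPT_d\le n_b\sum_k1/(2k-1)$ for each of them.

Take the prior from the preceding proof, with the groups as cells. Let $\bar N_j^{(k)}$ be the expected number of labels in group $j$ when the question about $A_k$ is answered. It depends on the sequence only through $A_d,\dots,A_k$. For this question, $\gamma_j=1/k$ on $A_k$ and $\gamma_j=0$ elsewhere. The assumed risk bound, \eqref{eq:vantrees}, and Cauchy--Schwarz give
\[
\frac{1+o(1)}{n_b}\ge\frac1{k^2}\sum_{j\in A_k}\frac1{\bar N_j^{(k)}+\iota}\ge\frac1{\sum_{j\in A_k}\bar N_j^{(k)}+k\iota}.
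\]
Since $\iota=o(n_b)$, it follows that $\sum_{j\in A_k}\bar N_j^{(k)}\ge(1-o(1))n_b$.

Now draw the sequence uniformly, and set $A_0=\emptyset$. Given $A_d,\dots,A_k$, the group in $A_k\setminus A_{k-1}$ is uniform on $A_k$. It therefore holds at least $(1-o(1))n_b/k$ labels in expectation. These $d$ groups are distinct, so the expected total is at least $(1-o(1))n_b\sum_k1/k$. Some sequence and some $g$ attain at least this average.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $K=\{z\in\cE:\|z\|_1\le1\}$ and $G(q)=\sum_ib_ib_i^\top/q_i$, so that $\|Bv\|_q^2=v^\top G(q)v$. We discard any zero rows of $B$.

\paragraph{Part (a)} Compute $s_i=\max_{z\in K}z_i$, and set $q_i=s_i/S$ with $S=\sum_is_i$. Every $z\in K$ has $\|z\|_q^2=S\sum_iz_i^2/s_i\le S$, so $\cost(q)\le S$. Let $q^*$ be optimal and put $G_*=G(q^*)$. If $Bv\in K$ then $v^\top G_*v\le\kappa$, and hence $s_i^2\le\kappa\,b_i^\top G_*^{-1}b_i$. By Cauchy--Schwarz,
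\[
S^2\le\sum_is_i^2/q_i^*\le\kappa\,\tr(G_*^{-1}G_*)=\kappa d.
\]

\paragraph{Part (b)} The algorithm has three steps.
\begin{enumerate}
\item For each $y\in\mathbb Z^N$ with at most $k$ nonzero entries and $\|y\|_\infty\le3Nk$, compute a maximizer $z_y$ of $y^\top z$ over $K$.
\item Find shares $q'$ that minimize $\max_y\|z_y\|_{q'}^2$. The minimum is at most $\kappa$.
\item Return the shares $q$ that minimize $\log\det G(q)$ subject to $q_i\ge(q_i'+1/N)/3$ for all $i$.
\end{enumerate}
The last objective is convex, since the Cauchy--Binet formula writes it as a log-sum-exp of convex functions. By construction, $\|z_y\|_q^2\le3\kappa$ and $1\le1/q_i\le3N$.

Write $G=G(q)$ and $L_i=b_i^\top G^{-1}b_i/q_i^2$. The gradient of the objective in step 3 is $-(L_i)_i$. By optimality, every index whose constraint is slack attains $\max_jL_j$. These indices carry at least a third of the mass, and $\sum_iq_iL_i=d$. Hence $\max_iL_i\le3d$.

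Fix $z=Bv$ with $\|z\|_1=1$, and let $R=\|z\|_q^2$. Draw an index $i$ with probability $|z_i|$. Round $1/q_i$ at random to an adjacent integer $w$ with mean $1/q_i$, and form the vector $\operatorname{sign}(z_i)\,w\,e_i$. Note that $w\le3N$ and $\E[w^2\mid i]\le2/q_i^2$. Let $y$ be the sum of $k$ independent copies of this vector, so that $y$ occurs in step 1.

We have $\E y_i=kz_i/q_i$. Therefore $\E[y^\top z]=kR$ and $\E[B^\top y]=kGv$. By independence,
\[
\E\|G^{-1/2}B^\top y\|_2^2\le k^2R+2k\max_iL_i\le k^2R+6kd.
\]
On the other hand,
\[
y^\top z\le y^\top z_y\le\|z_y\|_q\,\|G^{-1/2}B^\top y\|_2\le\sqrt{3\kappa}\,\|G^{-1/2}B^\top y\|_2.
\]
Taking expectations gives $R^2\le3\kappa(R+6d/k)$, and so $R\le3\kappa+\sqrt{18\kappa d/k}$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Costs depend only on the column space $\cE$. The column space of any full-rank matrix arises from least squares, with $X$ uniform on its rows and $\sigma\equiv1$. Below, ``w.h.p.'' means with probability tending to one as $m\to\infty$.

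We use two facts about an $l\times m$ standard normal matrix $A$. First, for $t>0$, each of the bounds $s_{\max}(A)\le\sqrt l+\sqrt m+t$ and $s_{\min}(A)\ge\sqrt l-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$ \cite{DS}. Second, symmetrization and contraction give
\[
\E\min_{\|w\|_2=1}\|Aw\|_1\ge l\sqrt{2/\uppi}-2\sqrt{lm}.
\]
This minimum is $\sqrt l$-Lipschitz in $A$. For $l=200m$, Gaussian concentration shows that it exceeds $l/2$ w.h.p.

\paragraph{The planted instance has a cheap rule} Set $a=(1-\varepsilon)/2$. Since $\rho N\to\infty$, Chebyshev's inequality shows that w.h.p.\ $\|\zeta\|_1\le2\sqrt\rho\,N$, $\|\zeta\|_2^2\ge N/2$, and at least $N/2$ indices have $\beta_i=0$. Also $s_{\max}(\tilde B)\le2\sqrt N$ w.h.p.

Write $z\in\cE$ as $z=\alpha\zeta+\tilde Bw$, and put $\Lambda=(\rho\alpha^2+\|w\|_2^2)^{1/2}$. On the indices with $\beta_i=0$, $z$ is the standard normal matrix $[\omega,\tilde B]$ applied to $(\sqrt\rho\,\alpha,w)$. The second fact gives $\|z\|_1\ge N\Lambda/4$ for all $z\in\cE$, w.h.p. The shares $q_i=\frac12(1/N+|\zeta_i|/\|\zeta\|_1)$ satisfy
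\[
\|z\|_q\le\sqrt2\,|\alpha|\,\|\zeta\|_1+\sqrt{2N}\,\|\tilde Bw\|_2\le4N\Lambda.
\]
Their cost is therefore at most $256$.

\paragraph{Using the algorithm} Form the block-diagonal matrix with $J=\lceil m^{\gamma/(1-\gamma)}\rceil$ copies of $B$. Its dimension is $d=Jm$, and $d^\gamma\le J\le2d^\gamma$. In the planted case, splitting the budget equally among the blocks gives $\kappa\le256J$.

Conversely, take shares of cost $R'$ and restrict them to the block of least mass. After normalization, they are shares for $B$ of cost at most $R'/J$. Every cost is at least one, so $\kappa\ge J$. The supposed algorithm thus applies. It yields shares $q$ for $B$ of cost at most
\[
R:=16\,m^{1/2-\varepsilon},\qquad\text{and}\qquad R\rho\to0.
\]

\paragraph{The test} Let $\eta=10^{-3}$, and let $I$ index the $\lfloor\eta N\rfloor$ largest entries of $q$. Declare ``planted'' if some nonzero $z\in\cE$ has $\sum_{i\in I}z_i^2\ge\|z\|_2^2/2$. This is an eigenvalue computation. Run the algorithm $m$ times, stopping each run at its time bound, and declare ``planted'' if any run does.

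In the planted case, some run succeeds w.h.p. Outside $I$ we have $q_i\le1/(\eta N)$, so
\[
\sum_{i\notin I}\zeta_i^2\le\frac{\|\zeta\|_q^2}{\eta N}\le\frac{R\|\zeta\|_1^2}{\eta N}\le\frac{4R\rho N}{\eta}=o(N).
\]
Hence $z=\zeta$ triggers the declaration.

In the null case, $s_{\min}(B)\ge0.9\sqrt N$ w.h.p. There are at most $(e/\eta)^{\eta N}$ possible sets $I$. By a union bound, w.h.p.\ all the corresponding row submatrices satisfy
\[
s_{\max}(B_I)\le\sqrt{\eta N}+\sqrt m+\sqrt{3\eta N\log(e/\eta)}\le\sqrt N/2.
\]
No output of the algorithm then triggers the declaration. Both error probabilities tend to zero, which contradicts Conjecture~\ref{conj}.\qed

\end{document}
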